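# Reliable Computation and Object Detection Under Arbitrarily Correlated Noise

Claude

*Autonomous unpublished manuscript*

**Abstract** We study feedforward threshold networks in which every node and edge fails with probability at most $\eta$. Nothing is assumed about the joint distribution of the failures, and errors are measured against the worst such distribution for each input. We prove that every Boolean circuit of size $s$ is simulated by a network of size polynomial in $s$ with error $O(\eta)$. The network has unbounded fan-in, has edges that skip layers, and receives its input in an error-correcting representation that depends only on $s$. Both architectural features are necessary. For small fixed $\eta$, layered or bounded fan-in networks of any size can reliably shatter only $\Theta(\log l)$ strings of length $l$, whereas unrestricted networks shatter $2^{\Omega(l)}$. For unencoded features and unrestricted network size, we prove that a family of detection tasks is solvable at some fixed noise rate exactly when each task has one weighting of the features that separates its two classes by a common positive margin. It follows that, in large scenes, no noisy threshold network can reliably report the content of a cued location, although an ideal attentional gate can.

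**Keywords** Object detection · Attention · Fault-tolerant computation · Correlated noise · VC-dimension

## 1 Introduction

Does noise limit the complexity of the objects that a network can recognize, however large the network may be? Andreopoulos and Tsotsos (2013, Sect. 4) raise this question in their learning theory of active recognition. Their detector is a layered network whose nodes and edges each corrupt a bit with probability at most $\eta$. They require its error guarantee to hold for *all joint distributions* of these corruptions. The requirement is a natural one, since even weak correlations among neurons limit the benefit of pooling (Zohary et al. 1994).

They bound the error by $\eta$ times the size of the network. From this they argue that noise limits object complexity, and that attention is needed to suppress noise. Their bound is attained by a network in which every single fault is fatal. It leaves open what a well-designed redundant network can do.

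The theory of reliable computation does not settle the matter. The constructions of von Neumann (1956) and Pippenger (1985) rely on large groups of components being very unlikely to fail together. Work on adversarial faults instead bounds the number of faults in each layer (Gál and Szegedy 1995; Spielman 1996). Anshu et al. (2026) tolerate $N^{1-o(1)}$ faults in every layer of a circuit of width $N$, on encoded inputs. Gay and Jeronimo (2026) tolerate a constant fraction per layer in quantum circuits, given noiseless classical computation. Other work restricts what a faulty gate may output (Efremenko et al. 2022), or guarantees security rather than a correct answer (Dachman-Soled and Kalai 2012).

A bound on marginal probabilities gives no control over any one layer. If there are at least $1/\eta$ layers, the noise may select one at random and erase it. We know of no earlier general construction that withstands this at a constant noise rate.

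We give such a construction, of polynomial size, for encoded inputs (Theorem 1). Von Neumann's conclusion therefore survives the removal of every independence assumption, provided that large fan-in and layer-skipping edges are allowed. We also characterize the tasks that can be solved on unencoded features when size is unrestricted (Theorem 2). Finally, we prove that layered threshold networks do obey a size-independent capacity limit, of the kind anticipated by Andreopoulos and Tsotsos (Theorem 3).

Section 2 describes the ideas and Sect. 3 states the results. Section 4 proves the limitations. Sections 5 and 6 discuss the consequences. Appendices A and B contain the constructions.

## 2 Overview

How can a computation survive the loss of whole layers? We place its stages on the vertices of a *depth-robust graph*, which retains long paths after any small constant fraction of its vertices is deleted (Schnitger 1983). Each stage checks the partial results of a few earlier stages, adopts the most advanced correct one, and takes one further step.

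This would suffice if a stage were a single component. A stage is itself a large computation, however, and needs the same protection. Here the noise model helps. If a subnetwork imitates a powerful node with failure probability $O(\eta)$, then a network built from such subnetworks is again an instance of the same model. We may therefore simplify the nodes in a bounded number of rounds, as in the composition of probabilistically checkable proofs (Arora and Safra 1998; Arora et al. 1998). In our setting the proofs must also be *produced* by faulty components.

Two steps need new devices. The first is decoding a polynomial when a constant fraction of the entire decoder may be corrupt (Sect. A.4). The second is the last round, where the nodes are too weak to decide which of two partial results is more advanced. There we use partial results that can be added together, so that no comparison is needed (Sect. A.3).

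The limitations share one source. Correlated noise can force a threshold node to behave as if it read only $O(\eta^{-3})$ of its arguments (Lemma 1).

## 3 Problem Formalization

### 3.1 Networks, Noise and Tasks

**Definition 1** (Threshold Network) A threshold network is a finite directed acyclic graph, possibly with parallel edges, that has $l$ input nodes and one output node. Each non-input node has real parameters $w_i,\theta$, and outputs 1 iff its incoming bits satisfy $\sum_i w_iz_i\ge\theta$. Nodes and edges are called *components*, and their number is the *size*. The network is *layered* if the inputs form layer 0 and every edge leads from one layer to the next.

NAND nodes and majority nodes are threshold nodes.

**Definition 2** ($\eta$-Noise) An $\eta$-noise is a random set $F$ of components such that $P[i\in F]\le\eta$ for every component $i$, including the input and output nodes. Components in $F$ flip their output. The *error at rate $\eta$* on an input is the largest probability of a wrong answer on that input, over all $\eta$-noises.

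The worst noise may thus differ between inputs. Our constructions also tolerate faulty components that output arbitrary values.

**Definition 3** (Detection Task) A task is a pair of disjoint nonempty sets $X_0,X_1\subseteq\{0,1\}^l$, on which the required answers are 0 and 1. Its *separation* is
$$\delta=\max_{D}\ \min_{x\in X_0,\,y\in X_1} D\{i:x_i\ne y_i\},$$
where $D$ ranges over probability distributions on the $l$ features.

**Definition 4** (Reliable Capacity) The capacity at rate $\eta$ of a class of networks is the largest size of a set $X\subseteq\{0,1\}^l$ such that every labelling of $X$ is computed by a network in the class, with error at most $1/3$ on each member of $X$.

At $\eta=0$ this is the VC-dimension. We write $\lg$ for the base-2 logarithm.

### 3.2 The Reliable Detection Problem

**Theorem 1** (Reliable Computation Without Independence) *There is an absolute constant $C$ with the following property. For every $s\ge2$ there is a map $E_s$ from $\{0,1\}^s$ to binary strings, computable in time $s^{O(1)}$, such that every $c:\{0,1\}^s\to\{0,1\}$ with a circuit of at most $s$ two-input gates has a network of NAND and majority nodes, of size $s^{O(1)}$, satisfying:*

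*(a) For all $x$ and $\eta$, on input $E_s(x)$ it outputs $c(x)$ with error at most $C\eta$ at rate $\eta$.*

*(b) Its components have nonnegative weights summing to 1 such that, for all $x$, it outputs $c(x)$ on input $E_s(x)$ whenever the faulty components have total weight below $1/C$.*

*Proof* See Appendix A. ∎

The bound in (a) is optimal up to $C$, because the output node can fail. The representation $E_s$ does not depend on $c$. The next theorem shows that some encoding is unavoidable in general.

**Theorem 2** (Detection from Unencoded Features) *Consider a task of separation $\delta$, and let $0<\eta\le1/2$.*

*(a) Some network of NAND and majority nodes, of unrestricted size, solves the task with error $O(\eta/\delta)$ at rate $\eta$. The implied constant is absolute.*

*(b) If any threshold network solves the task with error at most $1/3$ at rate $\eta$, then $\delta\ge\frac13(2R^3)^{-R}$, where $R=\lceil2/\eta\rceil$.*

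*Proof* See Appendix B for (a) and Sect. 4 for (b). ∎

**Theorem 3** (Architecture Determines Capacity) *Let $l\ge2$ and $0<\eta\le1/2$. With no restriction on size or weights, the capacity at rate $\eta$ is*

*(a) at most $(1/\eta)^{O(1/\eta)}\lg l$ for layered threshold networks;*

*(b) at most $r^{O(1/\eta)}\lg l$ for threshold networks of fan-in at most $r$, where $r\ge2$;*

*(c) $2^{\Omega(l)}$ for all threshold networks, provided that $\eta$ is below an absolute constant.*

*Proof* See Sect. 4. ∎

For $\eta\le1/9$ the dependence on $l$ in (a) and (b) is exact. There are $\lfloor\lg l\rfloor$ strings on which every labelling appears as a coordinate, and a network that copies one coordinate has error at most $3\eta$.

## 4 On the Limits of Noisy Object Representations

The following lemma is related to the sampling arguments behind size-independent bounds for networks with small weights (Bartlett 1998). Here the weights are arbitrary, and the noise enforces the sampling.

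**Lemma 1** (Noise Can Force a Node to Sample) *Let $R\ge2$ be an integer and let $M=2R^3$. Each threshold node has a random Boolean function $g$ of at most $M$ of its arguments with the following property. For every vector $z$ sent along the incoming edges, faults on these edges and on the node can be chosen, jointly with $g$, so that the node outputs $g(z)$ and each component is faulty with probability at most $1/R$. Once its arguments are named, $g$ is described by $O(M^2)$ bits.*

*Proof* After complementing and reordering arguments, assume $w_1\ge w_2\ge\dots\ge0$. Call the first $4R$ arguments the head and the others the tail. Let $W$ be the weight of the tail. If $W=0$, take $g$ to be the node's own function.

Otherwise, list the arguments equal to 1 in order, and flip those whose rank lies in a uniformly random residue class modulo $R$. Each edge is flipped with probability at most $1/R$. If the listed weights are $a_1\ge a_2\ge\cdots$, every class has weight at least
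$$a_R+a_{2R}+\cdots\ \ge\ \frac1R\sum_{j\ge R}a_j .$$
The weighted sum falls by at least this amount. Treating the zeros in the same way raises it.

Let $p=\sum_{i>4R}w_iz_i$. Put $\epsilon=1$ if the head contains at least $2R$ ones, and $\epsilon=-1$ otherwise. Then we can lower the sum by at least $\Delta_-$, or raise it by at least $\Delta_+$, where
$$\Delta_-=p/R+\epsilon w_{4R},\qquad \Delta_+=(W-p)/R-\epsilon w_{4R}.$$
Indeed, if $\epsilon=1$, the ones of rank at least $R$ weigh at least $p+Rw_{4R}$, and the zeros of rank at least $R$ weigh at least $W-p-Rw_{4R}$. The other case is symmetric.

Write $S=\sum_iw_iz_i$. The interval $[S-\Delta_-,S+\Delta_+]$ has length $W/R$ and midpoint
$$\sum_{i\le4R}w_iz_i+(1-1/R)\,p+W/(2R)-\epsilon w_{4R}.$$
Estimate $p$ by $W$ times the mean of $R^3$ tail arguments, drawn independently in proportion to their weights. Let $g(z)=1$ iff the resulting estimate of the midpoint is at least $\theta$.

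The estimate has variance at most $W^2/(4R^3)$. By Chebyshev's inequality it lies in the interval with probability at least $1-1/R$. In that case $g(z)=1$ implies $S+\Delta_+\ge\theta$, and $g(z)=0$ implies $S-\Delta_-<\theta$, so edge faults produce $g(z)$. In the remaining case we flip the node if necessary.

The function $g$ reads at most $4R+R^3\le M$ arguments, and is a choice between two threshold functions made by a third. There are $2^{O(M^2)}$ threshold functions of $M$ bits. ∎

For the rest of this section let $R=\lceil2/\eta\rceil$. Draw $g$ independently for each node, and call the result the *sampled network*. Its distribution does not depend on the input. The values entering a node are independent of that node's own draw. Applying Lemma 1 in topological order therefore gives, for each input, a $(1/R)$-noise under which the original network imitates the sampled one.

*Proof of Theorem 2(b)* Fix $x\in X_0$ and $y\in X_1$, and let $I$ be the set of inputs on which they differ. Measure directed distances from $I$ in the sampled network. Draw $J$ uniformly and independently from $\{1,\dots,R\}$, and force every node at distance exactly $J$ to output 0.

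A given node is forced with probability at most $1/R$. The values entering it depend only on $J$ and the draws of earlier nodes, so Lemma 1 still applies. On either input, the modified network is thus imitated under a $(2/R)$-noise.

By induction in topological order, every node at distance at least $J$, including infinite distance, takes the same value on $x$ and $y$. If the output is at distance at least $R$, one of the two answers is therefore wrong. This has probability at most $2/3$.

Let $B$ be the set of inputs joined to the output by a sampled path of fewer than $R$ edges. We have shown that $P[B\cap I\ne\emptyset]\ge1/3$, and clearly $|B|\le M^R$. The distribution $D(i)=P[i\in B]/\mathbb E|B|$ does not depend on $x,y$, and $D(I)\ge1/(3M^R)$. ∎

*Proof of Theorem 3* (a) If the output lies in layer $R$ or higher, force a uniformly random one of the layers $1,\dots,R$ to zero. The output then does not depend on the input, so the network cannot compute a nonconstant labelling.

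Otherwise, the sampled network unfolds into a formula of depth below $R$ and fan-in at most $M$. Such formulas, including the constants, have descriptions of $\Lambda=O(M^R(M^2+\lg l))$ bits. Suppose that every labelling of $m$ strings is computed reliably. By averaging, each labelling agrees with some formula on at least $2m/3$ strings. One formula accounts for at most $\sum_{j\le m/3}\binom mj\le2^{0.92m}$ labellings. Hence $0.08m\le\Lambda$.

(b) Force to zero the nodes whose distance *to the output* is $J$, for $J$ uniform in $\{1,\dots,R\}$. The output is then computed by a threshold network with at most $r^R$ nodes, which has a description of $r^{O(R)}\lg l$ bits. Count as in (a).

(c) A greedy choice gives $2^{\Omega(l)}$ strings at pairwise Hamming distance at least $l/4$. Every nonconstant labelling of them has separation at least $1/4$, so Theorem 2(a) applies. ∎

**Corollary 1** (Cued Detection) *Suppose that the input describes each of $n$ scene cells by its own block of features, and that each cell may contain the target or not, in any combination. A further block encodes a cue $i\in\{1,\dots,n\}$ in any manner. If $n>3(2R^3)^R$, no threshold network decides whether cell $i$ contains the target with error at most $1/3$ at rate $\eta$.*

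*Proof* Any $D$ gives mass at most $1/n$ to the block of some cell $i$. Two inputs with cue $i$ can differ only in that block and require different answers. Thus $\delta\le1/n$, and Theorem 2(b) applies. ∎

## 5 Discussion

### 5.1 When Is Attention Necessary?

The task of Corollary 1 is easy if the cue can inhibit edges. With one feature per cell, connect all cells to one OR node and inhibit every edge except the cued one. If inhibition is itself free of faults, and inhibited edges transmit nothing, the error is at most $3\eta$ for every $n$. Corollary 1 says that no amount of noisy feedforward threshold circuitry replaces such a gate. This gives a precise form to the thesis that attention suppresses noise.

A large number of templates, by contrast, does not call for attention. Andreopoulos and Tsotsos describe objects by templates with a weighted mismatch tolerance $\varepsilon$ and a camouflage margin $c_{\rm cam}$. Positive scenes lie within $(1-c_{\rm cam})\varepsilon$ of some template, and negative scenes lie further than $\varepsilon$ from all of them. If the templates weight the scene features identically, the triangle inequality gives $\delta\ge c_{\rm cam}\varepsilon$. Theorem 2(a) then bounds the error independently of the number of templates.

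### 5.2 What Remains Open?

The constant and the exponent in Theorem 1 are very large. The per-layer scheme of Anshu et al. (2026) has far smaller overhead and bounded fan-in, so neither result contains the other. The bits of $E_s(x)$ are exposed to noise, but their preparation is not part of the network.

We do not know whether Theorem 2(a) holds with polynomial size for every task that has a small circuit. Our results also concern what a network can represent, and do not show how to train it.

## 6 Conclusions

Under arbitrarily correlated noise of a small fixed rate, layered threshold networks have capacity logarithmic in the input length, whatever their size. With large fan-in and layer-skipping edges the limit disappears, and every circuit can be evaluated on encoded inputs at polynomial cost. On unencoded inputs, with size unrestricted, what remains necessary and sufficient is a single weighting of the features that separates the classes.

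## Appendix A: Proof of Theorem 1

### A.1 Overview

We begin with powerful nodes and replace them by weaker ones.

**Definition 5** (Word Network) In a word network, components carry bit strings called *words*, of a fixed length for each node. The output is one bit. There are two kinds of non-input node.

- A *gate* applies a fixed function to a bounded number of arguments.
- A *vote* has any number of incoming edges. If at least $2/3$ of them carry the same word, it outputs that word. Otherwise it may output anything.

An *execution with fault set $F$* assigns words to components so that every component outside $F$ behaves as specified. The network has *order* $b$ if its words have at most $b$ bits and its gates have circuits of size at most $b$.

When words stand for members of a finite set, every word is interpreted as some member.

A family of fault sets is *rare* if it has probability $O(\eta)$ under every $\eta$-noise, for all $\eta$. The implied constant must be independent of all size parameters. We use three rules.

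1. The event that a given component is faulty is rare.
2. A union of boundedly many rare events is rare.
3. Given any list of events that are rare with a common constant, and a fixed $\alpha>0$, the event that at least a fraction $\alpha$ of them occur is rare. This is Markov's inequality.

These rules will be nested only to a bounded depth.

A subnetwork, or *gadget*, has a property *reliably* if the property holds in every execution whose fault set lies outside a designated rare family. The gadget *fails* if the fault set lies in that family. Failure thus depends only on $F$, and never on the values carried. Gadgets may share components. A gadget *supports* a word $a$ if it outputs $a$ or fails.

**Lemma 2** (Votes and Polls) *Consider a list of gadgets whose failures are rare with a common constant.*

*(a) A vote over them reliably outputs $a$ whenever at least $3/4$ of them support $a$.*

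*(b) Suppose that they output bits, and fix $0\le\alpha<\beta\le1$. A gadget of polynomial size, called a poll, reliably outputs 1 if a fraction at least $\beta$ support 1, and 0 if a fraction at least $1-\alpha$ support 0.*

*Proof* (a) Exclude the rare events that the vote is faulty, or that more than $1/12$ of the gadgets fail or have a faulty edge to it.

(b) For every tuple of gadgets of a sufficiently large constant length, use a gate that compares their mean output with $(\alpha+\beta)/2$. By Chebyshev's inequality, at least $3/4$ of the tuples support the required answer. Apply (a). ∎

**Lemma 3** (Schnitger 1983) *There are constants $\gamma>0$ and $\kappa\ge2$ such that for each $L\ge1$ there is a directed acyclic graph $G_L$, with $N\le(2L)^{O(1)}$ vertices and in-degree at most $\kappa$, which retains a path of $L$ edges after the deletion of any set of at most $2\gamma N$ vertices.*

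Schnitger states this for edge deletions in graphs of bounded degree, which implies the form above. We call the vertices *slots*, and use the following consequence.

> **(∗)** If at most $\gamma N$ slots are bad, then at least $\gamma N$ slots are ends of *clean paths*, meaning paths of $L$ edges with no bad slot.

Indeed, deleting the bad slots and these ends leaves no path of $L$ edges. If each slot is bad only rarely, the hypothesis of (∗) holds reliably by rule 3. Fix a constant $K$ with $(1-\gamma/2)^K\le1/100$.

### A.2 Registers and Substitution

A *table* is a family of nodes $T(y)$ indexed by the positions of a code. Distances are relative Hamming distances. Our codes are linear and have distance at least $1/4$. Let $\rho>0$ be a sufficiently small absolute constant.

**Definition 6** (Register) A register is a table, with attached gadgets, to which each execution assigns a codeword called its *content*. If the table is within $\rho$ of a codeword, that codeword must be the content. For each position there must be a *reader* that reliably outputs the content's value there.

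A corrupt register therefore still holds one codeword, on which its readers reliably agree. Two devices suffice to construct a register.

- A *flag* reliably equals 1 when the table is within $\rho$ of the code, and 0 when it is further than $1/50$.
- A *corrector* reliably returns the requested values of the nearest codeword when the table is within $1/50$ of it.

Define the content to be the nearest codeword if the distance is at most $\rho$, or if it is at most $1/50$ and the flag is 1. Otherwise define it to be zero. A reader returns the corrector's answer if the flag is 1, and zero if not.

Rule 3 lets us write to a register.

> **(∗∗)** Let the table consist of the outputs of gadgets, and let $P$ be a codeword. Reliably, if the gadget at $y$ supports $P(y)$ for all but a fraction $\rho/2$ of the positions, then the content is $P$.

For each word length, let enc map words to codewords and let val map all codewords to words, with $\mathrm{val}(\mathrm{enc}(a))=a$. An *implementation* of a gate $\chi$ takes registers with arbitrary contents $A_1,\dots,A_j$, and produces a register whose content is reliably $\mathrm{enc}(\chi(\mathrm{val}\,A_1,\dots,\mathrm{val}\,A_j))$.

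We say that $\mathcal N'$ *simulates* $\mathcal N$ if each execution of $\mathcal N'$ induces an execution of $\mathcal N$ with the same output. The induced fault set $F'$ must depend only on $F$, and must contain each component only rarely, with a common constant. An $\eta$-noise on $\mathcal N'$ then induces an $O(\eta)$-noise on $\mathcal N$.

**Lemma 4** (Substitution) *Suppose that the gates of $\mathcal N$, the identity, and the plurality of five words have implementations with a common failure constant. Then $\mathcal N$ is simulated by a network that receives the table $\mathrm{enc}(a)$ for each input word $a$. Its size is polynomial in the sizes of $\mathcal N$, the registers and the implementations.*

*Proof* Replace each node by a register, and give the node the value obtained by applying val to the content. An input register fails if more than a fraction $\rho$ of its table is faulty. Gates are replaced by their implementations.

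For a vote, implement the plurality of every 5-tuple of its arguments. At each position, take a vote over the readers of the resulting registers. If $2/3$ of the arguments equal $a$, then a fraction at least $192/243>3/4$ of the tuples have plurality $a$. By Lemma 2 and (∗∗), the new content is reliably $\mathrm{enc}(a)$.

At the output, implement the identity and read a position where $\mathrm{enc}(0)$ and $\mathrm{enc}(1)$ differ. Let $F'$ consist of the nodes whose replacements fail. ∎

### A.3 From Words to Bits

**Lemma 5** *A word network of size $S$ with words of at most $b$ bits is simulated, on encoded inputs, by a network of NAND and majority nodes of size $S^{O(1)}\exp\exp\exp(O(b))$. Inputs of one bit need no encoding. The failure constant does not depend on $b$.*

*Proof* **Registers.** We use the polynomials of degree at most 2 over $\mathbb F_2$. They satisfy
$$\sum_{I\subseteq\{1,2,3\}}T\Big(y+\sum_{i\in I}z_i\Big)=0$$
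for all $y,z_1,z_2,z_3$. A table at distance $\sigma$ from the code violates a fraction at most $8\sigma$ of these equations. It violates a fraction at least $c\sigma$, for an absolute $c>0$ (Alon et al. 2005; Bhattacharyya et al. 2010). A poll therefore provides the flag.

To correct position $y$, vote over all $z_1,z_2,z_3$ on the sum of the other seven terms. Each of their positions is uniform, so at most a fraction $7/50$ of the sums are wrong.

We can now reliably decide whether contents satisfy an *identity*. By this we mean an equation in boundedly many of their values, at arguments that are polynomial maps of bounded degree in some Boolean variables. The difference of the two sides has bounded degree $e$. It is therefore zero everywhere, or nonzero on a fraction at least $2^{-e}$ of the assignments. A poll distinguishes these cases.

**Encoding.** For a word $a$ in an alphabet $\Sigma$, let $\mathrm{enc}(a)$ be the function $f\mapsto f(a)$ on $\mathbb F_2^\Sigma$. This is the long code of Bellare et al. (1998). Its words are characterized by the identities
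$$A(f+f')=A(f)+A(f'),\qquad A(ff')=A(f)A(f'),\qquad A(\mathbf 1)=1.$$
Let val send every other content to the zero word. By deciding these identities, we can reliably read $f(\mathrm{val}\,A)$ for any given $f$.

By concatenating arguments, it suffices to implement a gate $\chi(a,a')$ of two words, where $a\in\Sigma$ and $a'\in\Sigma'$ have $O(b)$ bits. Put $L=|\Sigma||\Sigma'|$ and use the graph $G_L$.

**Partial results.** Let $\Pi_v$ be the set of directed paths ending at slot $v$, including the trivial path $v$. Slot $v$ has a register in the variables
$$f=(f_\pi)_{\pi\in\Pi_v},\quad g=(g_\pi)_{\pi\in\Pi_v},\qquad f_\pi\in\mathbb F_2^{\Sigma},\ g_\pi\in\mathbb F_2^{\Sigma'}.$$
Call its content $Q$ *valid, with index set $U\subseteq\Pi_v$*, if
$$Q(f,g)=\sum_{\pi\in U}f_\pi(a)\,g_\pi(a').$$
Validity is equivalent to three identities: additivity in $f$, additivity in $g$, and
$$Q\big((r_\pi f')_\pi,(r'_\pi g')_\pi\big)=f'(a)\,g'(a')\;Q\big((r_\pi r'_\pi\mathbf 1)_\pi,(\mathbf 1)_\pi\big)$$
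for all bits $r_\pi,r'_\pi$ and all $f'\in\mathbb F_2^\Sigma$, $g'\in\mathbb F_2^{\Sigma'}$.

Valid contents plainly satisfy these. Conversely, the first two make $Q$ bilinear. Taking $r,r',f',g'$ to be unit vectors in the third shows that the coefficient of $f_\pi(\xi)g_{\pi'}(\xi')$ vanishes unless $\pi=\pi'$, $\xi=a$ and $\xi'=a'$. Validity can therefore be decided reliably.

The set $\Pi_v$ is the disjoint union of the trivial path and copies of $\Pi_u$, for the predecessors $u$ of $v$. At each position, slot $v$ writes
$$f_v(a)g_v(a')+\sum_{u:\ Q_u\text{ valid}}Q_u(f|_{\Pi_u},g|_{\Pi_u}).$$
By (∗∗), whatever the predecessors contain, the new content is reliably valid. Its index set is larger than that of every valid predecessor. Call a slot bad if this gadget fails. By (∗), reliably at least $\gamma N$ slots are valid with $|U|\ge L$.

**Output.** Fix a position of the output table. Let $X$ be the set of pairs $(\xi,\xi')$ for which $\mathrm{enc}(\chi(\xi,\xi'))$ equals 1 there.

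A *trial* selects a uniform slot $v$. For every path $\pi$ of $G_L$, it also selects independently a uniform pair $(\xi_\pi,\xi'_\pi)$ and a uniform bit $r_\pi$. Let $g_\pi$ be the indicator of $\xi'_\pi$. Let $f_\pi$ be $r_\pi$ times the indicator of $\xi_\pi$ if the pair lies in $X$, and zero otherwise. The trial returns $Q_v(f,g)$ if $Q_v$ is valid, and 0 otherwise.

If $(a,a')\notin X$, every trial returns 0. Suppose that $(a,a')\in X$ and that $Q_v$ is valid with $|U|\ge L$. With probability at least $1-(1-1/L)^L\ge1/2$, some $\pi\in U$ receives the pair $(a,a')$, and the result is then a uniform bit. So at least a fraction $\gamma/4$ of all trials return 1. A poll over the trials reliably gives the required bit, and (∗∗) completes the implementation.

There are $N=2^{O(b)}$ slots and at most $2^N$ paths, which gives the size bound. Apply Lemma 4. All words are now bits, so gates can be replaced by NAND circuits of bounded size and votes by majority nodes. For an input of one bit, each table position can be computed from that bit by a gate, and (∗∗) applies. ∎

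### A.4 Registers of Polynomial Size

Let $\mathbb F=\mathbb F_q$ with $q$ prime. We use two published results.

*Weighted reconstruction* (Guruswami and Sudan 1999). Give the points of $\mathbb F_{q^k}\times\mathbb F_{q^k}$ nonnegative integer weights $w$. If $t>\sqrt d\,\|w\|_2$, the polynomials of degree at most $d$ whose graphs have weight at least $t$ can be listed in time polynomial in $\sum w$, $q$ and $k$.

*The line test* (Friedl and Sudan 1995, Theorem 7). Let $q/d$ exceed an absolute constant. Let $T:\mathbb F^n\to\mathbb F$, and let $p_{y,z}$ be univariate polynomials of degree at most $d$. If $P_{y,z,\tau}[p_{y,z}(\tau)\ne T(y+\tau z)]\le\sigma\le1/10$, then $T$ is within $2\sigma$ of a polynomial of total degree at most $d$.

**Lemma 6** (Decoder) *Let $q\ge(2d)^{c}$ for a sufficiently large constant $c$. There is a gadget of size $q^{O(1)}$ and order $(qk)^{O(1)}$, with arguments $u(\tau)\in\mathbb F^k$ for $\tau\in\mathbb F$, that reliably outputs $p$ whenever $u$ is within $1/8$ of a polynomial map $p:\mathbb F\to\mathbb F^k$ of degree at most $d$.*

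*Proof* Let $L$ be least with $2^L\ge6\sqrt d$. Choose $c$ so that $q\ge64^L$ and $q\ge100Kd\kappa^L2^{L+1}$. Take a regular multigraph on $\mathbb F$, of constant degree $\Delta$, whose normalized adjacency matrix $A$ has all nontrivial eigenvalues at most $1/8$ in absolute value (see Hoory et al. 2006).

**Gathering.** For each slot $v$ of $G_L$ and each $\tau\in\mathbb F$, make a gate $(v,\tau)$. It receives $u(\tau)$, and the words of all $(v',\tau')$ with $v'$ a predecessor of $v$ and $\tau'$ a neighbour of $\tau$.

For each path of at most $L$ edges among these gates that ends at $(v,\tau)$, its word holds a *claim* about the value of $u$ at the start of the path. The claim for the trivial path is $u(\tau)$. The others are copied from the received words. There are $O((\kappa\Delta)^L)=d^{O(1)}$ claims.

A gate fails if it or an incoming edge is faulty. A slot is bad if more than $1/8$ of its gates fail, which is rare. Consider a clean path $v_0,\dots,v_L$. Let $Y_0$ contain the $\tau$ for which $(v_0,\tau)$ does not fail and $u(\tau)=p(\tau)$. Let $Y_{j+1}$ contain the $\tau$ for which $(v_{j+1},\tau)$ does not fail and at least half the neighbours of $\tau$ lie in $Y_j$.

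Each $Y_j$ has density at least $3/4$. This is clear for $j=0$. If the complement of $Y_j$ has indicator $f$ and density $\beta\le1/4$, then $\mathbb E(Af-\beta)^2\le\beta/64$. Hence $Af>1/2$ on a fraction at most $1/16$, and $1/16+1/8<1/4$.

For $\tau\in Y_L$, consider the $\Delta^L$ paths to $(v_L,\tau)$ that lie above $v_0,\dots,v_L$. By induction, a fraction at least $2^{-L}$ of them carry a claim that agrees with $p$. Call such a gate *informed*. By (∗), reliably a fraction at least $3\gamma/4$ of the gates are informed.

**Listing.** Take any word at a gate $(v,\tau)$, and any slot path of $L$ edges ending at $v$. Let $w(\tau',a)$ be the fraction of the paths above it that start at $\tau'$ and claim $a$. Then $\sum w=1$, and
$$\|w\|_2^2\le\sum_{\tau'}(A^L)_{\tau\tau'}^2\le1/q+64^{-L}\le2\cdot64^{-L}.$$
Consequently $\sqrt d\,\|w\|_2<4^{-L}/4$.

A *candidate* is a map of degree at most $d$ whose graph has weight at least $2^{-L}$. Two such graphs share at most $d$ points, of total weight at most $\sqrt d\,\|w\|_2$. The union of $2^{L+1}$ of them would thus weigh at least $2-1/2>1$. Over all slot paths, a word therefore has at most $\kappa^L2^{L+1}$ candidates. Identifying $\mathbb F^k$ with $\mathbb F_{q^k}$, weighted reconstruction finds them from the integer weights $\Delta^Lw$. At an informed gate, $p$ is a candidate.

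**Selecting.** We identify a list member by one of its values, as in Sudan et al. (2001). For each $K$-tuple of gathering gates and each $r\in\mathbb F$, a selector gate lists their candidates and outputs one whose value at $r$ is $u(r)$, if there is one.

The selector supports $p$ if the tuple includes an informed gate, $u(r)=p(r)$, and no other candidate agrees with $p$ at $r$. In a given execution, the words of the tuple do not depend on $r$. A fraction at least $1-0.01-1/8-0.01>3/4$ of the selectors therefore support $p$. Take a vote. ∎

**Lemma 7** *Let $q\ge(2dt)^c$ for a sufficiently large constant $c$. The maps $\mathbb F^n\to\mathbb F^k$ of total degree at most $d$ have registers in which one reader returns the values at any $t$ given positions, as a single word. The flag and each reader have size $q^{O(n)}$ and order $(qk)^{O(1)}$.*

*Proof* **Corrector.** Let $\Gamma_0$ be a curve of degree below $t$ through the requested positions at $\tau=1,\dots,t$. For $z\in\mathbb F^n$, put $\Gamma_z(\tau)=\Gamma_0(\tau)+z\prod_{i=1}^t(\tau-i)$.

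If the table is within $1/50$ of a codeword $P$, its mean disagreement with $P$ along $\Gamma_z$ is at most $1/50+t/q\le1/32$. For at least $3/4$ of the $z$, the disagreement is at most $1/8$. Decode each curve by Lemma 6 with degree $dt$, evaluate at $1,\dots,t$, and vote.

**Flag.** Run a decoder on each line $y+\tau z$, and interpret its output as a map $p_{y,z}$ of degree at most $d$. Let $\sigma$ be the fraction of triples with $p_{y,z}(\tau)\ne T(y+\tau z)$.

Suppose that $T$ is within $\rho$ of a codeword. At most a fraction $8\rho$ of the lines have disagreement above $1/8$, and reliably at most a fraction $\rho$ of the decoders fail. Then $\sigma\le10\rho$.

Conversely, suppose that $\sigma\le1/200$. For each $a\in\mathbb F^k$, the line test gives a polynomial $P_a$ within $2\sigma$ of $\langle a,T\rangle$. The polynomial $P_{a+a'}-P_a-P_{a'}$ vanishes on a fraction at least $1-6\sigma>d/q$, so it is zero. Thus $P_a=\langle a,P\rangle$ for a codeword $P$. Wherever $T(y)\ne P(y)$, at least half of all $a$ detect the difference. Hence $T$ is within $4\sigma\le1/50$ of $P$.

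Use one gate for each comparison. A poll that distinguishes $\sigma\le10\rho$ from $\sigma\ge1/200$ provides the flag. ∎

### A.5 Shortening the Words

**Lemma 8** *A word network of size $S$ and order $b$ is simulated by one of size $Sb^{O(1)}$ and order $b^{O(1)}$ whose gates have circuits of depth $O(\log b)$.*

*Proof* Fix a gate, and order the at most $b$ operations of its circuit topologically. A *guess* assigns a bit to each operation. Its *progress* is the length of its longest correct prefix. Given the gate's arguments, progress can be computed in depth $O(\log b)$, by finding the first operation that is inconsistent with the guess.

Each slot of $G_b$ receives the gate's arguments and the guesses of its predecessors. It selects a guess of greatest progress, or the zero guess if it has no predecessor, and re-evaluates all operations once in parallel. Progress then increases unless the guess was already complete.

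By (∗), reliably at least $\gamma N$ slots hold the complete computation. For each $K$-tuple of slots, a gate extracts the answer from the guess of greatest progress. A vote over the tuples reliably gives the correct word. ∎

**Lemma 9** *A word network of size $S$ and order $b$, whose gates have circuits of size at most $b$ and depth $O(\log b)$, is simulated on encoded inputs by one of size $(Sb)^{O(1)}$ and order $(\log b)^{O(1)}$.*

*Proof* We may assume that $b$ is large. Let $h=\lceil\lg b\rceil$ and $H=\{0,\dots,h-1\}\subset\mathbb F$. Let $m$ be least with $h^{m-1}\ge b$. Take $q$ to be a prime between $h^{c}$ and $2h^{c}$, for a sufficiently large constant $c$. Then $m\le h$ and $q^m=b^{O(1)}$.

**Encoding.** Use the registers of Lemma 7 for polynomials on $\mathbb F^m$ of degree at most $mh$. Let $\mathrm{enc}(a)$ have degree below $h$ in each variable, list the bits of $a$ on $\{0\}\times H^{m-1}$, and vanish on the rest of $H^m$. The map val reads the same positions and raises their values to the power $q-1$.

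**A sequence of polynomials.** We arithmetize a gate $\chi$ in the manner of Lund et al. (1992) and Goldwasser et al. (2015). Let its argument registers have contents $A_1,\dots,A_j$, and let $\ell_i$ be the Lagrange polynomials of $H$. Put
$$P_0(y_1,y')=\ell_0(y_1)+\sum_{i=1}^j\ell_i(y_1)A_i(0,y').$$
On $H^m$, this polynomial lists the constant 1 and the stored field elements. From that list, the restriction to $H^m$ of the required output is obtained by $O(\log b)$ maps of the form
$$V'(z)=\sum_{u,v\in H^m}W(z,u,v)V(u)V(v).$$
We use $O(\log q)$ maps for the powers, one for each level of the circuit, and one to arrange the output. The constant coordinate supplies linear and constant terms, and $h^m\ge hb$ coordinates give enough space.

Extend each $W$ to a polynomial of degree below $h$ in each variable. For each map, form $W(z,u,v)V(u)V(v)$ and sum out the $2m$ variables of $u,v$ over $H$, one at a time. The result is the extension of $V'$ of degree below $h$ in each variable.

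Altogether we obtain polynomials $P_1,\dots,P_k$ on $\mathbb F^{3m}$, with $k=O(h^2)$ and degrees at most $d=7mh$. The last one is the required output, and ignores its last $2m$ variables. Moreover,
$$P_i(y)=\phi_{i,y}(P_{i-1}),$$
where $\phi_{i,y}$ reads at most $h$ values at fixed positions and has circuit size $h^{O(1)}$. Any value of $W$ that it needs is built in as a constant.

**Progress.** Each slot of $G_k$ has a register for maps $Z=(Z_1,\dots,Z_k)$ of degree at most $d$, with readers for $t=k(h+1)+1$ positions. Put $Z_0=P_0$, whose values can be read from the argument registers.

The *progress* of $Z$ is the largest $p$ such that $Z_i=P_i$ for all $i\le p$. Its *apparent progress at $y$* is the largest $p$ such that $Z_i(y)=\phi_{i,y}(Z_{i-1})$ for all $1\le i\le p$. The latter is computed by one gate from boundedly many readers.

Apparent progress is never below the progress $p$. It can exceed $p$ only where the distinct polynomials $Z_{p+1}$ and $P_{p+1}$ agree, which is on a fraction at most $d/q$ of the $y$.

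At position $y$, a slot selects a predecessor content $Z$ of greatest apparent progress $p$, taking $p=0$ if it has no predecessor. It writes
$$\big(Z_1(y),\dots,Z_p(y),\ \phi_{p+1,y}(Z_p),\ 0,\dots,0\big),$$
or simply $Z(y)$ if $p=k$.

Let $p^*$ be the greatest true progress among the predecessors. At all but a fraction $\kappa d/q\le\rho/2$ of the positions, the rule gives the value of $(P_1,\dots,P_{\min(p^*+1,k)},0,\dots,0)$. By (∗∗), the slot reliably has this content, whatever its predecessors contain. Call it bad if this gadget fails. By (∗), reliably at least $\gamma N$ slots have progress $k$.

**Output.** For an output position $z$, vote over all pairs consisting of a $K$-tuple of slots and a point $y$. The gadget for a pair selects a slot of apparent progress $k$ at $y$, if there is one, and returns $Z_k(z,0,0)$. A fraction at least $0.99-Kd/q>3/4$ of these gadgets support the required value.

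By (∗∗), we have implemented $\chi$ with size $b^{O(1)}$ and order $h^{O(1)}$. The identity and the plurality of five words also have shallow circuits, so Lemma 4 applies after enlarging $b$ by a constant factor. ∎

*Proof of Theorem 1* Start with one input word $x$ and one gate that computes $c$. This network has order $O(s)$, and is correct unless one of its three components is faulty.

Apply Lemma 8 followed by Lemma 9, four times. The size remains $s^{O(1)}$, and for large $s$ the order becomes
$$b=(\log\log\log\log s)^{O(1)}=o(\log\log\log s).$$
Lemma 5 now gives a network of NAND and majority nodes of size $s^{O(1)}$. For bounded $s$, use Lemma 5 alone.

Choose all parameters from upper bounds that depend only on $s$. The map $E_s$ is the concatenation of the five encodings. It is independent of $c$ and computable in polynomial time.

We have composed a bounded number of simulations. There is therefore one family $\mathcal B$ of fault sets, of probability at most $C\eta$ under every $\eta$-noise, outside which the output is correct for all $x$. This proves (a).

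It follows that every distribution supported on $\mathcal B$ makes some component faulty with probability at least $1/C$. By the minimax theorem, some probability distribution on the components gives every member of $\mathcal B$ weight at least $1/C$. This proves (b). ∎

## Appendix B: Detection from Unencoded Features

We prove Theorem 2(a). The network maintains beliefs about which positive input it is seeing. It updates them by mixing and conditioning, as in the tracking algorithms of Herbster and Warmuth (1998).

An optimal $D$ in Definition 3 solves a linear program with integer coefficients. We may therefore take it to be uniform on a finite multiset of features. Choose $t=O(1/\delta)$ with
$$2(\kappa+1)(1-\delta)^t\le\gamma/4 .$$
Number the slots of $G_l$ topologically as $1,\dots,N$. Let $\omega=(\omega_1,\dots,\omega_N)$ range over all sequences of $t$-tuples from the multiset.

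**Units.** For each slot $v$ and prefix $(\omega_1,\dots,\omega_v)$, make one *unit*. It collects the $t$ features named by $\omega_v$ through a binary tree of gates. It also receives the words of the units $(u;\omega_1,\dots,\omega_u)$, for the predecessors $u$ of $v$. Each word consists of a distribution on $X_1$ and a bit.

The unit forms the average $\mu$ of $\kappa+1$ distributions. These are the ones it received, with the uniform distribution on $X_1$ filling the remaining places. Let $Y$ be the set of members of $X_1$ that agree with the collected features. The unit outputs $\mu$ conditioned on $Y$, or the uniform distribution if $Y$ is empty. It sets its bit to 1, and is said to *fire*, iff
$$\mu(Y)\ge\frac1{2(\kappa+1)}.$$
Proceeding in topological order, only finitely many distributions are needed at each slot, so these are finite words.

A unit fails if one of its $O(t)$ components is faulty, counting its incoming edges and the input nodes it reads. By Markov's inequality, except with probability $O(\eta/\delta)$, the unit fails for at most a fraction $\gamma/4$ of the pairs $(v,\omega)$. Fix an execution in which this holds.

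**Positive inputs.** Let $x\in X_1$ and fix $\omega$. For a unit that does not fail, $x\in Y$. If that unit also does not fire, conditioning multiplies the mass of $x$ by more than $2(\kappa+1)$. Its output then gives $x$ mass at least $2/|X_1|$, and at least twice the mass given by any predecessor.

A path of $l$ edges through such units would give $x$ mass at least $2^{l+1}/|X_1|>1$, which is impossible. By Lemma 3, more than $2\gamma N$ of the units of $\omega$ fail or fire. Averaging over $\omega$, a fraction at least $\gamma$ of all pairs fire.

**Negative inputs.** Let $x\in X_0$, and fix $v$ and $\omega_1,\dots,\omega_{v-1}$. The words of the predecessor units, even if corrupt, determine a mixture $\mu$ that does not depend on $\omega_v$. Each member of $X_1$ agrees with $x$ on a fraction at most $(1-\delta)^t$ of the tuples $\omega_v$. Hence the mean of $\mu(Y)$ over $\omega_v$, with $Y$ formed from the true features, is at most $(1-\delta)^t$.

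By Markov's inequality and the choice of $t$, at most a fraction $\gamma/4$ of these units fire without failing. A fraction at most $\gamma/2$ of all pairs therefore fire.

A poll of the firing bits over all pairs $(v,\omega)$, with $\alpha=\gamma/2$ and $\beta=\gamma$, gives a word network with error $O(\eta/\delta)$. Its inputs are single bits. Lemma 5 converts it into a network of NAND and majority nodes on the unencoded features, and multiplies the effective noise rate by an absolute constant. ∎
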